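\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\skw}{\mathrm{skew}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{The Exact Gap-Free Rates of Cubic Regularized Newton's Method for PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case convergence rates, including their leading constants, of the cubic regularized Riemannian Newton method for principal component analysis with $r$ components. The method uses exact subproblem solutions, the polar retraction and a fixed parameter $\sigma\ge 8\sqrt r$. The worst case is taken over all dimensions, all initial points and all matrices with spectrum in $[0,1]$, without an eigengap. As $k\to\infty$, the smallest gradient norm within $k$ iterations is asymptotic to $3\sigma r/(8k)$ in the worst case, and the error in the sum of eigenvalues to $\sigma r^{3/2}/(4\sqrt k)$. The complexity of reaching a second-order $\epsilon$-stationary point is $\Theta(\sigma^2r/\epsilon)$. For $r=1$ we also find how the worst-case error depends on a small initial overlap with the solution. From a random unit vector in $\R^n$, with $n\to\infty$ and $\log n=o(k)$, that error is asymptotic to $\sigma(\log n)^{3/2}/(8\sqrt2\,k^2)$.
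\end{abstract}

\vspace{0.25cm}

\noindent{\bf Keywords:} cubic regularization, Stiefel manifold, principal component analysis, inverse iteration, lower bounds, iteration complexity.

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) is the standard test problem of optimization over manifolds. We write it as
\begin{equation}\label{prob}
\min\ f(X)=\half\tr(X^\top AX),\quad\mbox{subject to } X\in\St_{n,r}:=\{X\in\R^{n\times r}:X^\top X=I\},
\end{equation}
where $n>r$ and $A$ is symmetric. After a shift and a scaling, $0\preceq A\preceq I$.

Zhang and Zhang \cite{ZZ} carried the cubic regularized Newton method of Nesterov and Polyak \cite{NP} over to compact manifolds. Their algorithm, called CRRN, reaches a second-order $\epsilon$-stationary point in $\cO(\epsilon^{-3/2})$ iterations. See \cite{ABBC} for an adaptive method with the same complexity, and \cite{GL} for methods of higher order. In \cite{ZZ}, problem \eqref{prob} is the example of a locally gradient-dominant function of degree two, for which CRRN eventually converges superlinearly. The constant in that property depends on a gap between eigenvalues of $A$. The same is true of the constants in complexity bounds for strict saddle functions \cite{GR}. These results leave open how far the exponent $3/2$ can be lowered for PCA when no gap is assumed.

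The known lower bounds do not answer this question. The exponent $3/2$ is sharp for general functions on Euclidean spaces, but the hard functions are built by interpolation \cite{CGT10,CGT17} or by chaining specially designed terms \cite{CDHS}. They are not quadratic forms on a compact manifold. On the side of upper bounds, negative curvature is known to help when it dominates the optimality gap. This idea gives the $\cO(1/\epsilon^2)$ bound of Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO} for a trust-region method on the low-rank max-cut problem, and it is developed in general by Curtis and Robinson \cite{CR}. We use it too, and it accounts for the order $k^{-1/2}$ in one of our upper bounds. It does not tell whether that order is attained by \eqref{prob}.

In this paper we find the worst-case rates of CRRN on \eqref{prob} exactly. Let $\delta_k=2(f(X_k)-\min f)$ be the error in the sum of the $r$ smallest eigenvalues, and let $g_k=\min_{j\le k}\|\grad f(X_j)\|$. Fix $r$ and a regularization parameter $\sigma\ge8\sqrt r$, and let $k\to\infty$. Each entry of the following table is an upper bound up to a factor $1+o(1)$, and is attained up to such a factor. In the first two rows the dimension is unrestricted.
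\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|c|c}
initial point & $\delta_k$ & $g_k$\\ \hline
arbitrary, any $r$ & $\dfrac{\sigma r^{3/2}}{4\sqrt k}$ & $\dfrac{3\sigma r}{8k}$\\
$r=1$, overlap $\omega\to0$ with the solution & $\dfrac{\sigma(1-\omega^{1/k})^{3/2}}{4\sqrt k}$ & \\
$r=1$, random, $n\to\infty$, $\log n=o(k)$ & $\dfrac{\sigma(\log n)^{3/2}}{8\sqrt2\,k^2}$ & $\dfrac{9\sigma\log n}{32k^2}$
\end{tabular}
\end{center}
For second-order stationarity, we show that the exponent $3/2$ of \cite{ZZ} improves to $1$ for PCA, and no further. The last row is the counterpart of the gap-free bounds of Kuczy\'nski and Wo\'zniakowski \cite{KW} for a random start, which are $\cO(\log n/k)$ for the power method and $\cO((\log n)^2/k^2)$ for the Lanczos method. This comparison concerns iteration counts only, since a CRRN step costs much more than a matrix-vector product.

The sharp constants rest on two ingredients. The first is an inequality that couples consecutive steps. It shows that on average the objective decreases by twice the amount guaranteed for a single step. The second is a family of instances in which the spectral distribution of the iterate is a narrow Gaussian that moves down the spectrum at a prescribed speed.

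\textbf{Organization.} Section \ref{sec:basics} gives the properties of a CRRN step and the slow instances. Section \ref{sec:arb} treats arbitrary initial points on the Stiefel manifold. Section \ref{sec:sphere} treats initial points with a given overlap, and random ones, on the sphere. Section \ref{sec:conclusion} concludes. Two technical proofs are in the appendices.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The symmetric and skew-symmetric parts of a square matrix are $\sym(\cdot)$ and $\skw(\cdot)$. Logarithms are natural. The constants $c,C>0$ and the terms $\cO(\cdot)$ and $o(\cdot)$ may depend on $\sigma$, $r$ and, where it occurs, a parameter $\alpha$. They are otherwise uniform over the instances considered.

\section{Cubic Regularized Newton Steps for PCA}\label{sec:basics}

\subsection{The Algorithm and Its Optimality Conditions}

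The tangent space of $\St_{n,r}$ at $X$ consists of the matrices $\xi$ with $X^\top\xi$ skew-symmetric, and the orthogonal projection onto it is $P_X(Z)=Z-X\,\sym(X^\top Z)$. With $R=X^\top AX$, the Riemannian gradient and Hessian of $f$ are (see \cite{AMS})
\[
G=AX-XR,\qquad H[\xi]=P_X(A\xi-\xi R).
\]
As in \cite{ZZ}, the point $X$ is \emph{second-order $\epsilon$-stationary} if $\|G\|\le\epsilon$ and $H\succeq-\sqrt\epsilon\,I$ on the tangent space. One step of CRRN with the polar retraction is
\begin{equation}\label{algo}
\begin{cases}
\xi\in\arg\min\big\{\langle G,\xi\rangle+\half\langle\xi,H[\xi]\rangle+\frac\sigma6\|\xi\|^3:\ \xi\mbox{ tangent at }X\big\},\\[2pt]
X^+=(X+\xi)(I+\xi^\top\xi)^{-1/2}.
\end{cases}
\end{equation}
Any global minimizer may be chosen. By \cite[Theorem 3.1]{CGT11} (see also \cite{NP}), a tangent vector $\xi$ is a global minimizer if and only if
\begin{equation}\label{opt}
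(H+\lambda I)[\xi]=-G,\qquad H+\lambda I\succeq0,\qquad\mbox{where } \lambda=\frac{\sigma t}{2},\quad t=\|\xi\|,
\end{equation}
and the minimizer is unique if $H+\lambda I\succ0$.

Quantities at the iterate $X_j$ carry the index $j$. When a single step is discussed we drop the index and mark the next iterate by $+$. We put $\Delta_j=\delta_j-\delta_{j+1}$.

\begin{assumption}\label{ass}
The matrix $A$ satisfies $0\preceq A\preceq I$, and $r$ and $\sigma\ge8\sqrt r$ are fixed.
\end{assumption}

This assumption is in force unless stated otherwise. For the polar retraction, the rule for $\sigma$ in \cite{ZZ} implies $\sigma>9\max_X\|AX\|$. A value that obeys this rule for every $0\preceq A\preceq I$ therefore exceeds $9\sqrt r$, and is covered.

\subsection{The Decrease in One and Two Steps}

If $t=0$, then $G=0$ and $H\succeq0$. The proof of \eqref{gap} below then gives $\delta=0$, and the method stays at a solution. So we consider steps with $t>0$, and define
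\[
m=\frac{\langle\xi,(H+\lambda I)[\xi]\rangle}{t^2}\ge0,\qquad \Omega=X^\top\xi,\qquad S=\sym(G^\top\xi)+R\Omega-\Omega R,\qquad N=I+\xi^\top\xi .
\]

\begin{lemma}[One Step]\label{lem:one}
We have $t\le1$, $\|\Omega\|\le\|G\|$ and $\|S\|\le2\|G\|$. Moreover,
\begin{gather}
A\xi-\xi R=-G-\lambda\xi+XS,\qquad G^+=-(I-X^+X^{+\top})\,\xi\,(\lambda I+S)N^{-1/2},\label{ident}\\
|\Delta-(m+\lambda)t^2|\le(2\|G\|_2\,t+\|\Omega\|+t^2)\,t^2,\qquad \Delta\ge mt^2+t^3,\label{dec}\\
\|G\|=\cO(t),\qquad\|G\|^2=\cO(\Delta),\qquad\|G^+\|\le(\lambda+2\|G\|)\,t=\cO(t^2),\label{grad}\\
\delta\le r\lambda+\sqrt r\,\|G\|=\cO(t).\label{gap}
\end{gather}
\end{lemma}

\begin{proof}
Both $A-\half I$ and $R-\half I$ have spectral norm at most $\half$. Hence $H$ has norm at most $1$, and $\|R\Omega-\Omega R\|\le\|\Omega\|$. Also $\|G\|_2\le\half$, because $G=(I-XX^\top)(A-\half I)X$. By \eqref{opt}, $\sigma t^2/2\le t+\sqrt r/2$, which forces $t\le1$.

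We have $X^\top(A\xi-\xi R)=G^\top\xi+R\Omega-\Omega R$, and $R\Omega-\Omega R$ is symmetric. Thus $A\xi-\xi R=H[\xi]+XS$, which gives the first identity in \eqref{ident}. Multiplying \eqref{opt} by $X^\top$ gives $\lambda\Omega=-\skw(G^\top\xi)$. So $\|\Omega\|\le2\|G\|/\sigma$, and the bounds on $\Omega$ and $S$ follow. Put $Y=X+\xi$. The first identity says that $AY-YR=-\lambda\xi+XS$. The projection $I-X^+X^{+\top}$ annihilates $Y$, so it maps $X$ and $-\xi$ to the same matrix. Applying it to $AX^+=AYN^{-1/2}$ gives the second identity.

Next, $Y^\top Y=N$ and
\begin{equation}\label{YAY}
Y^\top AY=R+2\,\sym(G^\top\xi)+R\Omega-\Omega R+\xi^\top A\xi .
\end{equation}
Therefore $-\Delta=\tr(BN^{-1})$ with $B=Y^\top AY-\sym(RN)$. This matrix satisfies
\[
\tr\,B=2\langle G,\xi\rangle+\langle\xi,H[\xi]\rangle=-(m+\lambda)t^2,\qquad \|B\|_2\le2\|G\|_2\,t+\|\Omega\|+t^2\le3t .
\]
The matrix $I-N^{-1}$ is positive semidefinite with trace at most $t^2$. Since $\lambda\ge4t$, we obtain \eqref{dec}. The bounds in \eqref{grad} follow from $\|G\|\le(1+\lambda)t$, from $\|G\|^2\le(1+\lambda)mt^2$, and from \eqref{ident}.

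Finally, let $P$ be the orthogonal projector onto an optimal subspace. Write $P$ and $A$ in blocks with respect to the range of $X$ and its complement, so that $A_{11}=R$ and $\|A_{21}\|=\|G\|$. Then
\[
\delta=\tr((I-P_{11})R)-\tr(P_{22}A_{22})-2\langle P_{21},A_{21}\rangle .
\]
Testing $H+\lambda I\succeq0$ on rank-one matrices $\eta$ with $X^\top\eta=0$ gives $\lambda_{\max}(R)-\lambda_{\min}(A_{22})\le\lambda$. Moreover $\tr(I-P_{11})=\tr\,P_{22}\le r$ and $\|P_{21}\|^2=\tr(P_{11}-P_{11}^2)\le r/4$. This proves \eqref{gap}.
\end{proof}

A single short step can have $m=0$, and then $\Delta$ is close to $\sigma t^3/2$. However, a small value of $m$ makes the next step longer. The following lemma turns this into an average decrease of $\sigma t^3$. Its proof is in Appendix \ref{app:two}.

\begin{lemma}[Two Steps]\label{lem:two}
For $j\ge1$, let $T_j=\max\{t_{j-1},t_j,t_{j+1}\}$. Then
\[
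\Delta_j\ \ge\ \sigma t_j^3+\frac\sigma3\,(t_j^3-t_{j+1}^3)-C\,T_j^{3.3}.
\]
\end{lemma}

\subsection{Inverse Iteration on the Sphere}

For $r=1$ we write $x$ for $X$ and $\rho$ for $R$. The \emph{overlap} $\omega$ of $x$ is the norm of its projection onto the eigenspace of $\lambda_{\min}(A)$. It is classical that Newton's method on the sphere is the Rayleigh quotient iteration \cite{AMS}. Cubic regularization moves the shift from $\rho$ to $\rho-\lambda$, which turns out to be at most $\lambda_{\min}(A)$.

\begin{proposition}\label{prop:sphere}
Let $r=1$.
\begin{itemize}
\item[(a)] Every step with $t>0$ satisfies $\delta^+\le\lambda$, $\ \|G^+\|\le2\lambda^2/\sigma$ and $\omega\le(1-\delta^+/\lambda)\,\omega^+$.
\item[(b)] Let $\sigma>0$ be arbitrary, let $\mu<\lambda_{\min}(A)$, and put
\[
\xi=\frac{(A-\mu I)^{-1}x}{x^\top(A-\mu I)^{-1}x}-x .
\]
If $\rho-\mu=\sigma\|\xi\|/2$, then $\xi$ is the unique CRRN step, $\lambda=\rho-\mu$, and $x^+$ is a positive multiple of $(A-\mu I)^{-1}x$.
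\end{itemize}
\end{proposition}

\begin{proof}
With $\mu=\rho-\lambda$, the operator $H+\lambda I$ is the compression of $A-\mu I$ to $x^\perp$. The equation in \eqref{opt} says that $(A-\mu I)(x+\xi)=\nu x$ for some scalar $\nu$. This proves (b).

For (a), note that $\nu=\lambda+\langle G,\xi\rangle$ and $-t/2\le\langle G,\xi\rangle\le0$, so $0<\nu\le\lambda$. Every vector has the form $a(x+\xi)+\eta$ with $\eta\perp x$. On it, the quadratic form of $A-\mu I$ equals $a^2\nu+\eta^\top(A-\mu I)\eta\ge0$. Hence $\mu\le\lambda_{\min}(A)$. Put $\beta=\rho^+-\mu=\nu/(1+t^2)$. Then $\delta^+\le\beta\le\lambda$ and
\[
\beta x^++G^+=(A-\mu I)x^+=\beta\sqrt{1+t^2}\;x .
\]
Taking norms gives $\|G^+\|=\beta t\le2\lambda^2/\sigma$. Projecting onto the lowest eigenspace gives $(\beta-\delta^+)\omega^+\ge\beta\omega$.
\end{proof}

The next lemma transfers examples from the sphere to the Stiefel manifold.

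\begin{lemma}\label{lem:copies}
Let $x_0,\dots,x_k$ be CRRN iterates on the sphere for the matrix $A$ and the parameter $\sigma\sqrt r$, with every step of the form in Proposition \ref{prop:sphere}(b). Then $X_j=x_j\otimes I_r$ are the CRRN iterates on $\St_{nr,r}$ for the matrix $A\otimes I_r$ and the parameter $\sigma$. The errors $\delta_j$ are multiplied by $r$ and the gradient norms by $\sqrt r$.
\end{lemma}

\begin{proof}
At $X=x\otimes I_r$ we have $R=\rho I_r$, and the gradient is $G\otimes I_r$. The tangent vector $\xi\otimes I_r$ has norm $\sqrt r\|\xi\|$, so it solves the equation in \eqref{opt} with the same $\lambda$. The quadratic form of $H+\lambda I$ is $\eta\mapsto\tr(\eta^\top(A\otimes I_r-\mu I)\eta)$, which is positive definite. So this step is the unique one, and it leads to $x^+\otimes I_r$.
\end{proof}

\subsection{A Family of Slow Instances}\label{sec:slow}

All our lower bounds come from one construction on the sphere. Fix $\alpha\in(0,\frac13)$ and an end point $y_*\in\{1,\alpha\}$. Let $\ell(y)=\max\{y,1\}$, and let $z(\tau)$ solve
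\[
z'=-\ell(z)^3,\qquad z(0)=1/\alpha .
\]
This solution reaches $y_*$ at the time
\begin{equation}\label{tau}
\tau_*=\frac{1-\alpha^2}2\quad\mbox{if }y_*=1,\qquad\qquad \tau_*=\frac{1-\alpha^2}{2}+1-\alpha\quad\mbox{if }y_*=\alpha .
\end{equation}
The instance depends on two more parameters, $K>0$ and $0<u\le1-\alpha$. The first is the number of iterations per unit of $\tau$. The second will be the ratio $\delta_j/\lambda_j$ as long as $z\ge1$. Put
\[
\Lambda=Ku,\qquad h=\sigma\sqrt{\frac{u}{8K}},\qquad b(z)=\ell(z)-uz\ \ge\alpha,\qquad \mathcal I=\Big[(1-\alpha)y_*,\ \frac1\alpha+1\Big],
\]
and define on $\mathcal I$ the functions
\begin{equation}\label{psi}
\psi(y)=-\frac2u\int_y^{1/\alpha}\log\frac{\ell(z)}{b(z)+uy}\,\frac{dz}{\ell(z)^3},\qquad
\Gamma(y)=\int_y^{1/\alpha}\log\frac{\ell(z)}{b(z)}\,\frac{dz}{\ell(z)^3}.
\end{equation}
Let $\mathcal Y=\mathcal I\cap\Lambda^{-1}\mathbb Z$. Let $A$ be a diagonal matrix whose distinct eigenvalues are $0$ and $huy$, $y\in\mathcal Y$, with any multiplicities. There are $\cO(\Lambda)$ of them, and $0\preceq A\preceq I$ when $\Lambda$ is large.

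\begin{proposition}[Slow Trajectories]\label{prop:slow}
Fix any $\sigma>0$, and let $K$ and $u$ vary so that $\Lambda\to\infty$. Suppose that the unit vector $x_0$ has the following two properties.
\begin{itemize}
\item[(i)] Its squared projections onto the eigenspaces of $huy$ are proportional to $(1+o(1))e^{\Lambda\psi(y)}$, uniformly in $y\in\mathcal Y$.
\item[(ii)] Its overlap satisfies $\omega_0\le\exp(-K\Gamma(y_*)-\alpha\Lambda)$.
\end{itemize}
Then every step with $0\le j\le K\tau_*$ has the form in Proposition \ref{prop:sphere}(b). Uniformly in these $j$, with $z_j=z(j/K)$,
\begin{equation}\label{slow}
\delta_j=(1+o(1))\,\frac{\sigma u^{3/2}}{\sqrt{8K}}\,z_j,\qquad\qquad \|G_j\|=(1+o(1))\,\frac{\sigma u}{4K}\,\ell(z_j)^2 .
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:slow}.

\section{Iteration Complexity from an Arbitrary Initial Point}\label{sec:arb}

We first sum Lemma \ref{lem:two} along a trajectory. After a negligible fraction of the steps is discarded, the error behaves as if $\Delta_j\ge8\lambda_j^3/\sigma^2$.

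\begin{lemma}\label{lem:sum}
Let $k\to\infty$ and suppose that $\delta_{k-1}\ge k^{-4}$. There is a set $J\subset\{0,\dots,k-1\}$ with $|J|=(1-o(1))k$ such that the following hold uniformly.
\begin{itemize}
\item[(a)] For $j\in J$, we have $\delta_{j+1}=(1-o(1))\delta_j$.
\item[(b)] For $j\in J$ with $\delta_j\ge k^{-3/4}$, we have $\delta_j\le(1+o(1))r\lambda_j$ and $\|G_{j+1}\|\le(1+o(1))2\lambda_j^2/\sigma$.
\item[(c)] For every nonincreasing function $w\ge0$ on $(0,\infty)$,
\[
\sum_{j\in J}w(\delta_j)\lambda_j^3\ \le\ (1+o(1))\,\frac{\sigma^2}{8}\int_{(1-o(1))\delta_k}^\infty w(s)\,ds .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{dec} and \eqref{gap}, $\Delta_j\ge c\delta_j^3$. Since $\delta_0\le r$, only $\cO(k^{3/4})$ indices have $\delta_j>k^{-1/4}$. We discard them. The remaining ones have $t_j^3\le k^{-1/4}$.

Let $q=\lceil k^{1/4}\rceil$ and $\theta=1-1/q$. The remaining values $\delta_j$, $j<k$, lie in $\cO(q\log k)$ of the intervals $I_p=(\theta^{p+1},\theta^p]$. Let $j_1,\dots,j_2$ be the consecutive indices that belong to one interval $I_p$. If $j_2-j_1<q+2$, we discard them all. Otherwise, \eqref{dec} gives $\sum_{j_1\le j<j_2}t_j^3\le|I_p|$, so some $i\in[j_2-q,j_2-1]$ has $t_i^3\le|I_p|/q$. We keep only the indices $j_1<j<i$. Summing Lemma \ref{lem:two} over them gives
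\[
\frac{8}{\sigma^2}\sum_{j_1<j<i}\lambda_j^3=\sigma\sum_{j_1<j<i}t_j^3\ \le\ \Big(1+\frac{\sigma}{3q}+3Ck^{-1/40}\Big)|I_p| .
\]
For $\delta_j\in I_p$ we have $w(\delta_j)|I_p|\le\theta^{-1}\int_{I_{p+1}}w$. Summing over $p$ proves (c), with lower limit $\theta^2\delta_k$. This stage discards $\cO(q^2\log k)=o(k)$ indices.

Finally, we discard the indices with $\Delta_j>k^{-0.9}\delta_j$. There are $\cO(k^{0.9}\log k)$ of them, and the others satisfy (a). If in addition $\delta_j\ge k^{-3/4}$, then $\|G_j\|^2=\cO(\Delta_j)=\cO(k^{-0.15}\delta_j^2)$ by \eqref{grad}. Now \eqref{gap} gives the first part of (b), and also $\|G_j\|=o(\lambda_j)$. The second part follows from the last bound in \eqref{grad}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, as $k\to\infty$,
\[
\sup\,\delta_k=(1+o(1))\,\frac{\sigma r^{3/2}}{4\sqrt k},\qquad\qquad \sup\,g_k=(1+o(1))\,\frac{3\sigma r}{8k},
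\]
where the suprema are over all $n$, $A$, $X_0$ and all runs of \eqref{algo}. Both rates are attained by diagonal matrices of order $n=\cO(k)$.
\end{theorem}

\begin{proof}
\emph{Upper bound for $\delta_k$.} We may assume $\delta_k\ge k^{-3/4}$. Lemma \ref{lem:sum}(c) with $w(s)=s^{-3}$ gives
\begin{equation}\label{cube}
\sum_{j\in J}\frac{\lambda_j^3}{\delta_j^3}\le(1+o(1))\,\frac{\sigma^2}{16\,\delta_k^2}.
\end{equation}
By part (b), the left side is at least $(1-o(1))k/r^3$. This is the claimed bound.

\emph{Upper bound for $g_k$.} Let $J'=\{j\in J:\delta_j\ge k^{-3/4}\}$. For $a>0$, parts (b) and (c) with $w(s)=\max\{a,s/r\}^{-3}$ give
\begin{equation}\label{count}
\#\{j\in J':\lambda_j\ge a\}\le(1+o(1))\,\frac{\sigma^2}8\Big(\frac r{a^2}+\frac r{2a^2}\Big)=(1+o(1))\,\frac{3\sigma^2r}{16a^2}.
\end{equation}
We may assume $g_k\ge1/k$. Then \eqref{grad} and \eqref{dec} give $\Delta_j\ge t_j^3\ge ck^{-3/2}$ for every $j<k$. So Lemma \ref{lem:sum} applies, and only $\cO(k^{3/4})$ of these indices have $\delta_j<k^{-3/4}$. Thus $|J'|=(1-o(1))k$. By part (b), every $j\in J'$ has $\lambda_j^2\ge(1-o(1))\sigma g_k/2$. Now \eqref{count} yields $k\le(1+o(1))3\sigma r/(8g_k)$.

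\emph{Lower bounds.} Apply Proposition \ref{prop:slow} with the parameter $\sigma\sqrt r$, simple eigenvalues, $u=1-\alpha$, $K=k/\tau_*$ and $\omega_0=0$. Then apply Lemma \ref{lem:copies}. For $y_*=1$ and $y_*=\alpha$, respectively, \eqref{slow} gives
\[
\delta_k=(1+o(1))\,\sigma r^{3/2}u^{3/2}\sqrt{\frac{\tau_*}{8k}},\qquad\qquad g_k=(1+o(1))\,\frac{\sigma r\,u\,\tau_*}{4k}.
\]
As $\alpha\to0$, we have $u\to1$, and $\tau_*$ tends to $1/2$ in the first case and to $3/2$ in the second. This gives the stated constants.

For fixed $\alpha$, the dimension is $\cO(k)$. The proof in Appendix \ref{app:slow} uses only that the spacing of $\mathcal Y$ is $o(\Lambda^{-1/2})$. With spacing $\Lambda^{-2/3}$ the dimension is $o(k)$ for each $\alpha$, so it remains $\cO(k)$ when $\alpha$ tends to zero slowly with $k$.
\end{proof}

\begin{corollary}\label{cor:eps}
Under Assumption \ref{ass}, let $\epsilon$ be sufficiently small in terms of $\sigma$ and $r$. On every instance, CRRN produces a second-order $\epsilon$-stationary point within $\sigma^2r/(4\epsilon)$ iterations. On some instance, it produces none within $\sigma^2r/(17\epsilon)$ iterations.
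\end{corollary}

\begin{proof}
Let $k=\lfloor\sigma^2r/(4\epsilon)\rfloor$, and suppose that none of $X_0,\dots,X_k$ is second-order $\epsilon$-stationary. By \eqref{opt}, each $j<k$ has $\|G_{j+1}\|>\epsilon$ or $\lambda_{j+1}>\sqrt\epsilon$. In either case $\Delta_j+\Delta_{j+1}\ge ck^{-3/2}$. As in the preceding proof, Lemma \ref{lem:sum} applies, and both $j$ and $j+1$ lie in $J'$ for all but $o(k)$ indices. We use \eqref{count} once with $a^2=(1-o(1))\sigma\epsilon/2$ and once with $a^2=\epsilon$. Since $\sigma\ge8$, this gives
\[
(1-o(1))\,k\le\Big(\frac{3\sigma}8+\frac{3\sigma^2}{16}\Big)\frac r\epsilon\le\frac{15}{64}\cdot\frac{\sigma^2r}{\epsilon},
\]
which contradicts the choice of $k$.

For the second claim, let $k=\lfloor\sigma^2r/(17\epsilon)\rfloor$ and take the instance with $y_*=1$ from Theorem \ref{thm:main}. Let $v$ be a unit vector in the kernel of $A$. Every $x_j$, $j\le k$, is orthogonal to $v$. So $v\otimes I_r$ is tangent at $X_j$, and the Rayleigh quotient of $H_j$ in this direction is $-\delta_j/r$. For small fixed $\alpha$ and large $k$, we have $\delta_j/r\ge\delta_k/r>\sigma\sqrt{r/(17k)}\ge\sqrt\epsilon$.
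\end{proof}

We add two remarks on these instances. First, one may append the eigenvalue $1$ with multiplicity $r$ and give $X_0$ no component along it. The iterates do not change, and the rule of \cite{ZZ} then requires $\sigma>9\sqrt r$ for this very matrix. Second, on the sphere the decrease of $f$ equals $1/(1+t^2)$ times the decrease of the quadratic model, and $t=o(1)$ along the slow trajectories. Proposition \ref{prop:slow} holds for every fixed $\sigma>0$. It therefore also applies to an adaptive variant with exact subproblem solutions that starts at a positive lower limit for $\sigma$ and does not raise $\sigma$ after such accurate steps.

\section{The Case of the Sphere}\label{sec:sphere}

\subsection{Speeding Up Convergence by an Initial Overlap}

The initial points above have no overlap with the solution. For $r=1$ we can say exactly how much a small overlap helps.

\begin{theorem}\label{thm:overlap}
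Let $r=1$, let Assumption \ref{ass} hold, and let $k\to\infty$.
\begin{itemize}
\item[(a)] Uniformly over $0<\omega\le\half$ and over all instances with $\omega_0\ge\omega$,
\[
\delta_k\le(1+o(1))\,\frac{\sigma(1-\omega^{1/k})^{3/2}}{4\sqrt k},\qquad\qquad g_k\le(1+o(1))\,\frac{9\sigma\log(1/\omega)}{16k^2}.
\]
\item[(b)] If $\omega=\omega(k)\to0$, then there are instances with $\omega_0=\omega$ for which the bound on $\delta_k$ is attained up to a factor $1+o(1)$.
\end{itemize}
\end{theorem}

Thus the worst-case error is of order $(\log\frac1\omega)^{3/2}/k^2$ when $\log\frac1\omega\le k$, and of order $k^{-1/2}$ for smaller overlaps.

\begin{proof}
(a) Put $v=1-\omega^{1/k}$ and $L=\log(1/\omega)$. We may assume that $t_j>0$ for $j<k$. By Proposition \ref{prop:sphere}(a), the numbers $1-\delta_{j+1}/\lambda_j$ are nonnegative and their product over $j<k$ is at least $\omega$. The inequality of arithmetic and geometric means gives
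\begin{equation}\label{budget}
\sum_{j<k}\frac{\delta_{j+1}}{\lambda_j}\le kv\le L .
\end{equation}

Since $v\ge c/k$, for the first bound we may assume $\delta_k\ge k^{-4}$. Then Lemma \ref{lem:sum} applies, and \eqref{cube} holds. By H\"older's inequality, Lemma \ref{lem:sum}(a) and \eqref{budget},
\[
|J|^4\le\Big(\sum_{j\in J}\frac{\delta_j}{\lambda_j}\Big)^3\sum_{j\in J}\frac{\lambda_j^3}{\delta_j^3}\le(1+o(1))\,\frac{(kv)^3\sigma^2}{16\,\delta_k^2}.
\]
This is the bound on $\delta_k$.

For the second bound we may assume $g_k\ge k^{-2}$. By Proposition \ref{prop:sphere}(a), $\lambda_j\ge a:=\sqrt{\sigma g_k/2}$ for all $j<k$. In particular $\delta_{k-1}\ge t_{k-1}^3\ge ck^{-3}$, so Lemma \ref{lem:sum} applies. Define
\[
\varphi(y)=1-\frac{3y}4\quad(0\le y\le1),\qquad\qquad \varphi(y)=\frac1{4y^3}\quad(y\ge1).
\]
This function is nonincreasing and has integral $3/4$. It satisfies
\[
1\le\frac{3y}{4s}+\varphi(y)s^3\qquad\mbox{for all }s\ge1,\ y\ge0 .
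\]
For $y\ge1$ this is the inequality of weighted means. For $y\le1$ the right side equals $1$ at $s=1$ and is nondecreasing in $s\ge1$. Let $p>0$, take $s=\lambda_j/a$ and $y=\delta_j/(pa)$, and sum over $J$. By \eqref{budget} and Lemma \ref{lem:sum},
\[
(1-o(1))\,k\le\frac{3L}{4p}+\frac{3\sigma^2p}{32a^2}.
\]
For $p=a\sqrt{8L}/\sigma$, the right side equals $\frac34\sqrt{\sigma L/g_k}$. This is the bound on $g_k$.

(b) In Section \ref{sec:slow}, take $y_*=1$, $K=k/\tau_*$ and $u=(1-3\alpha)v$. Since $kv\ge\half\min\{k,L\}$, we have $\Lambda\to\infty$. Here $K\Gamma(1)=-k\log(1-u)$, and $\tau_*\ge1/3$. Hence
\[
\log\omega=k\log(1-v)\le k\log(1-u)-k(v-u)\le-K\Gamma(1)-\alpha\Lambda .
\]
So Proposition \ref{prop:slow} applies with $\omega_0=\omega$, and gives
\[
\delta_k=(1+o(1))\,(1-3\alpha)^{3/2}\sqrt{1-\alpha^2}\ \frac{\sigma v^{3/2}}{4\sqrt k}.
\]
Letting $\alpha\to0$ completes the proof.
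\end{proof}

\subsection{Random Initial Points}

A random initial point cannot be tailored to the matrix. However, the weights required in Proposition \ref{prop:slow} can be produced by the multiplicities of the eigenvalues.

\begin{theorem}\label{thm:random}
Let $r=1$, let Assumption \ref{ass} hold, and let $x_0$ be uniformly distributed on the unit sphere of $\R^n$. Let $n\to\infty$, let $k=k(n)$ satisfy $\log n=o(k)$, and fix $\eta>0$. For every sequence of deterministic matrices $A$, with probability tending to one,
\[
\delta_k\le(1+\eta)\,\frac{\sigma(\log n)^{3/2}}{8\sqrt2\,k^2}\qquad\mbox{and}\qquad g_k\le(1+\eta)\,\frac{9\sigma\log n}{32k^2}.
\]
For each of the two bounds, there is a sequence of deterministic diagonal matrices for which the reverse inequality, with $1-\eta$ in place of $1+\eta$, holds with probability tending to one.
\end{theorem}

\begin{proof}
With probability tending to one, the component of $x_0$ along a given unit vector has absolute value between $1/(\sqrt n\log n)$ and $(\log n)/\sqrt n$. The upper bounds follow from Theorem \ref{thm:overlap}(a) with $\log(1/\omega)=(\half+o(1))\log n$, since $1-\omega^{1/k}\le k^{-1}\log(1/\omega)$.

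For the lower bounds, take $(y_*,\gamma)=(1,\half)$ in the case of $\delta_k$, and $(y_*,\gamma)=(\alpha,1)$ in the case of $g_k$. Put
\[
\Lambda=\frac{\log n}{2\gamma+6\alpha},\qquad K=\frac k{\tau_*},\qquad u=\frac\Lambda K\to0 .
\]
By \eqref{psi}, for $0<y\le1$,
\[
K\Gamma(y)=(1+o(1))\,\Lambda\int_y^{1/\alpha}\frac{z\,dz}{\ell(z)^4}=(1+o(1))\,\Lambda\Big(1-\frac{\alpha^2+y^2}2\Big).
\]
Hence $K\Gamma\le(\gamma+\alpha)\Lambda$ on $\mathcal I$ for large $n$. For $y\le1/\alpha$ we have $0\le-\Lambda\psi(y)\le2K\Gamma(y)$. For larger $y\in\mathcal I$, the formula \eqref{dpsi} for $\psi'$ gives $0\le-\psi(y)\le\alpha^4$. Therefore
\[
n\,e^{\Lambda\psi(y)}\ge e^{4\alpha\Lambda}\quad(y\in\mathcal Y),\qquad\qquad Z:=\sum_{y\in\mathcal Y}e^{\Lambda\psi(y)}=\cO(\Lambda).
\]

Give the eigenvalue $0$ multiplicity one. Give the eigenvalue $huy$ the multiplicity $n_y$ obtained by rounding $(n-1)e^{\Lambda\psi(y)}/Z$ up or down, so that these numbers sum to $n-1$. Then $n_y\ge e^{3\alpha\Lambda}$ for large $n$.

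Represent $x_0$ as a normalized standard Gaussian vector. Its squared projections are proportional to $\chi^2$ variables with $n_y$ degrees of freedom. By Chebyshev's inequality and a union bound over $\mathcal Y$, all of these equal $(1+o(1))n_y$ with probability tending to one. This is condition (i) of Proposition \ref{prop:slow}. Condition (ii) also holds with probability tending to one, because
\[
\frac{\log n}{\sqrt n}=e^{-(\gamma+3\alpha+o(1))\Lambda}\le e^{-K\Gamma(y_*)-\alpha\Lambda}.
\]
In the two cases, \eqref{slow} gives
\[
\delta_k=(1+o(1))\,\frac{\sigma\Lambda^{3/2}\tau_*^2}{\sqrt8\,k^2},\qquad\qquad g_k=(1+o(1))\,\frac{\sigma\Lambda\tau_*^2}{4k^2}.
\]
As $\alpha\to0$, the pair $(\Lambda/\log n,\ \tau_*)$ tends to $(1,\half)$ in the first case and to $(\half,\frac32)$ in the second. A sufficiently small $\alpha$ gives the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

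For PCA without an eigengap, the $\cO(\epsilon^{-3/2})$ bound for CRRN with a fixed parameter improves to $\Theta(1/\epsilon)$. The worst-case error and gradient norm have explicit leading constants, and diagonal matrices attain them. On the sphere, the slowest rate requires an exponentially small initial overlap, and a random start gives an error of order $(\log n)^{3/2}/k^2$.

The results are asymptotic, with $\sigma$ and $r$ fixed, and the hard instances change with $k$. They are therefore consistent with superlinear convergence on each fixed matrix. Section \ref{sec:sphere} is limited to $r=1$. For $r\ge2$, different Ritz vectors receive different shifts, so the step is no longer multiplication by one function of $A$, and our proof of \eqref{budget} does not extend. The rate from a random point of $\St_{n,r}$ with $r\ge2$ remains open.

\begin{thebibliography}{99}

\bibitem{AMS}
{\sc P.-A. Absil, R.~Mahony, and R.~Sepulchre}, {\em Optimization Algorithms on Matrix Manifolds}, Princeton University Press, 2008.

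\bibitem{ABBC}
{\sc N.~Agarwal, N.~Boumal, B.~Bullins, and C.~Cartis}, {\em Adaptive regularization with cubics on manifolds}, Mathematical Programming, 188 (2021), pp.~85--134.

\bibitem{CDHS}
{\sc Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford}, {\em Lower bounds for finding stationary points I}, Mathematical Programming, 184 (2020), pp.~71--120.

\bibitem{CGT10}
{\sc C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint}, {\em On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems}, SIAM Journal on Optimization, 20 (2010), pp.~2833--2852.

\bibitem{CGT11}
{\sc C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint}, {\em Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results}, Mathematical Programming, 127 (2011), pp.~245--295.

\bibitem{CGT17}
{\sc C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint}, {\em Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization}, arXiv:1709.07180, (2017).

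\bibitem{CR}
{\sc F.~E. Curtis and D.~P. Robinson}, {\em Regional complexity analysis of algorithms for nonconvex smooth optimization}, arXiv:1802.01062, (2018).

\bibitem{GR}
{\sc F.~Goyens and C.~W. Royer}, {\em Riemannian trust-region methods for strict saddle functions with complexity guarantees}, arXiv:2402.07614, (2024).

\bibitem{GL}
{\sc D.~H. Gutman and G.~Lobo}, {\em An invitation to higher-order Riemannian optimization: optimal and implementable methods}, arXiv:2601.22126, (2026).

\bibitem{KW}
{\sc J.~Kuczy\'nski and H.~Wo\'zniakowski}, {\em Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start}, SIAM Journal on Matrix Analysis and Applications, 13 (1992), pp.~1094--1122.

\bibitem{MMMO}
{\sc S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira}, {\em Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality}, arXiv:1703.08729, (2017).

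\bibitem{NP}
{\sc Yu. Nesterov and B.~T. Polyak}, {\em Cubic regularization of Newton method and its global performance}, Mathematical Programming, 108 (2006), pp.~177--205.

\bibitem{ZZ}
{\sc J.~Zhang and S.~Zhang}, {\em A cubic regularized Newton's method over Riemannian manifolds}, arXiv:1805.05565, (2018).

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:two}}\label{app:two}

We drop the index $j$. The right side of the claimed inequality is at most $\frac43\sigma t^3-CT^{3.3}$, and $\Delta\ge0$. So for large $C$ there is nothing to prove if $t\le T^{1.1}$, or if $T$ exceeds a fixed small constant. Assume from now on that $T$ is small and $t>T^{1.1}$.

\textbf{[Step 1.]} \emph{The next gradient is almost parallel to the step.}
By \eqref{grad} applied to the previous step, $\|G\|=\cO(T^2)$. Hence $\Omega$ and $S$ are $\cO(T^2)$. From \eqref{YAY} and $X^+=(X+\xi)N^{-1/2}$ we get
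\[
R^+=R+\cO(T^2),\qquad X^{+\top}\xi=N^{-1/2}(\Omega+\xi^\top\xi)=\cO(T^2).
\]
The second identity in \eqref{ident} now gives $G^+=-\lambda\xi+\cO(tT^2)$. Since $T^2/t\le T^{0.9}$, it follows that
\[
\|G^+\|=\lambda t\,(1+\cO(T^{0.9})),\qquad e:=-\frac{G^+}{\|G^+\|}=\frac\xi t+\cO(T^{0.9}).
\]

\textbf{[Step 2.]} \emph{The curvature in this direction is almost unchanged.}
The map $\eta\mapsto A\eta-\eta R$ is self-adjoint on $\R^{n\times r}$ and has norm at most one. By the first identity in \eqref{ident}, it sends $\xi/t$ to a matrix of norm $\cO(T^{0.9})$. Expanding its quadratic form around $\xi/t$, we obtain
\[
\langle e,H^+[e]\rangle=\langle e,Ae-eR\rangle+\cO(T^2)=m-\lambda+\cO(T^{1.8}).
\]

\textbf{[Step 3.]} \emph{A small $m$ forces a longer next step.}
Let $M=H^++\lambda^+I\succeq0$ and $\nu=\langle e,M[e]\rangle$. Then $M[\xi^+]=\|G^+\|e$. The Cauchy--Schwarz inequality for $M$ gives
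\[
\|G^+\|^2=\langle e,M[\xi^+]\rangle^2\le\nu\,\langle\xi^+,M[\xi^+]\rangle\le\nu\,t^+\|G^+\| .
\]
Consequently,
\[
\lambda^2(1+\cO(T^{0.9}))=\frac\sigma2\|G^+\|\le\lambda^+\nu\le\Big(\frac{\lambda^++\nu}2\Big)^2 .
\]
By Step 2, $\nu=m-\lambda+\lambda^++\cO(T^{1.8})$. Taking square roots gives $m\ge3\lambda-2\lambda^+-\cO(T^{1.8})$.

The error term in \eqref{dec} is $\cO(T^4)$. Therefore
\[
\Delta\ge(4\lambda-2\lambda^+)t^2-\cO(T^{3.8})=\sigma(2t^3-t^2t^+)-\cO(T^{3.8}).
\]
The lemma follows from $t^2t^+\le\frac23t^3+\frac13(t^+)^3$. \qed

\section{Proof of Proposition \ref{prop:slow}}\label{app:slow}

We show by induction on $j\le K\tau_*$ that step $j$ has the form in Proposition \ref{prop:sphere}(b), with shift $\mu_j=-hb_j$ and $b_j$ close to $b(z_j)$. Put
\[
e_j=\frac1K+\frac1K\sum_{i<j}|b_i-b(z_i)| .
\]
The induction hypothesis at $j$ is that the earlier steps have this form, and that
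\begin{equation}\label{hyp}
|b_i-b(z_i)|\le\alpha/2\quad(i<j),\qquad e_j\le e_*,\qquad\omega_j\le e^{-\alpha\Lambda/2},
\end{equation}
where $e_*>0$ is a small constant depending on $\alpha$. It holds at $j=0$, because $K\ge\Lambda\to\infty$. Under \eqref{hyp}, all estimates below are uniform in $j$ and in $0<u\le1-\alpha$.

\textbf{[Step 1.]} \emph{The weights after $j$ steps.}
The vector $x_j$ is proportional to $\prod_{i<j}(A+hb_iI)^{-1}x_0$. So its squared projections onto the eigenspaces of $huy$, $y\in\mathcal Y$, are proportional to $(1+o(1))e^{\Lambda\psi_j(y)}$, where
\[
\psi_j(y)=\psi(y)-\frac2\Lambda\sum_{i<j}\log(b_i+uy).
\]
The factors $1+o(1)$ are those of condition (i), and do not change with $j$. Since $b(y)+uy=\ell(y)$, differentiating \eqref{psi} gives
\begin{equation}\label{dpsi}
\psi'(y)=2\int_y^{1/\alpha}\frac{dz}{\ell(z)^3(b(z)+uy)} .
\end{equation}
Along the curve $z(\tau)$ we have $d\tau=-dz/\ell(z)^3$. Thus $K^{-1}\sum_{i<j}(b(z_i)+uy)^{-1}$ is a Riemann sum for the part of this integral over $[z_j,1/\alpha]$. Its integrand and the $y$-derivative of that integrand are Lipschitz in $\tau$. Hence
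\begin{equation}\label{dpsij}
\psi_j'(y)=2\int_y^{z_j}\frac{dz}{\ell(z)^3(b(z)+uy)}+\cO(e_j),
\end{equation}
where the error is measured in the norm of $C^1(\mathcal I)$.

The main term in \eqref{dpsij} has the sign of $z_j-y$ and absolute value at least $c|y-z_j|$. Its derivative at $y=z_j$ is $-2\ell(z_j)^{-4}$. The functions $\psi_j''$ are uniformly Lipschitz, and $z_j$ is at distance at least $\alpha^2$ from the ends of $\mathcal I$. So if $e_*$ is small, $\psi_j$ has a unique maximizer $y_j$, and
\begin{equation}\label{peak}
y_j=z_j+\cO(e_j),\qquad\psi_j''(y_j)=-\frac2{\ell(z_j)^4}+\cO(e_j),\qquad\psi_j(y)\le\psi_j(y_j)-c(y-y_j)^2\ \mbox{ on }\mathcal I .
\end{equation}

\textbf{[Step 2.]} \emph{Moments.}
Let $Y$ be the random variable on $\{0\}\cup\mathcal Y$ whose probabilities are the squared projections of $x_j$. Then $\delta_j=hu\,\mathbb EY$ and $\|G_j\|=hu\sqrt{\mathrm{Var}\,Y}$.

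We apply Laplace's method in the variable $s=\sqrt\Lambda\,(y-y_j)$. In this variable the spacing of the grid tends to zero. By \eqref{peak}, the function $e^{\Lambda(\psi_j(y)-\psi_j(y_j))}$ is at most $e^{-cs^2}$, and it equals $(1+o(1))e^{\psi_j''(y_j)s^2/2}$ on bounded sets. The atom at $0$ has mass at most $e^{-\alpha\Lambda}$ and lies at $|s|=\cO(\sqrt\Lambda)$. Therefore the first four moments of $\sqrt\Lambda(Y-y_j)$ differ by $o(1)$ from those of a centered Gaussian with variance $1/|\psi_j''(y_j)|$. Writing $\bar y_j=\mathbb EY$, we obtain
\begin{equation}\label{moments}
\bar y_j=z_j+\cO(e_j)+o(1),\qquad\mathrm{Var}\,Y=\frac{\ell(z_j)^4}{2\Lambda}\big(1+\cO(e_j)+o(1)\big),\qquad\mathbb E(Y-\bar y_j)^4=\cO(\Lambda^{-2}).
\end{equation}

\textbf{[Step 3.]} \emph{The next shift.}
Consider the trial shift $\mu=-h\beta$ with $\alpha/2\le\beta\le2/\alpha$. The norm of the vector $\xi$ in Proposition \ref{prop:sphere}(b) is the standard deviation of $(\beta+uY)^{-1}$ divided by its mean. We have
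\[
\frac1{\beta+uY}=\frac1{\beta+u\bar y_j}-\frac{u(Y-\bar y_j)}{(\beta+u\bar y_j)^2}+\cO\big(u^2(Y-\bar y_j)^2\big).
\]
Using \eqref{moments} and the identity $u/\sqrt{2\Lambda}=2h/\sigma$, we get, uniformly in $\beta$,
\[
\frac\sigma2\|\xi\|=\frac{h\,\ell(z_j)^2}{\beta+u\bar y_j}\big(1+\cO(e_j)+o(1)\big),\qquad\qquad\rho_j-\mu=h(\beta+u\bar y_j).
\]
Both left sides are continuous in $\beta$. By the intermediate value theorem, they agree at some
\begin{equation}\label{next}
\beta=b_j=b(z_j)+\cO(e_j)+o(1).
\end{equation}
By Proposition \ref{prop:sphere}(b), this shift gives the unique CRRN step. If $e_*$ is small and $\Lambda$ is large, then $|b_j-b(z_j)|\le\alpha/2$.

\textbf{[Step 4.]} \emph{Closing the induction.}
By \eqref{next}, $e_{i+1}\le(1+C/K)e_i+o(1)/K$ for all $i\le j$. Since $j\le K\tau_*\le\frac32K$, it follows that $e_{j+1}=o(1)$, uniformly in $j$.

It remains to bound the overlap. By Jensen's inequality,
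\[
\omega_{j+1}=\frac{\omega_j/b_j}{\sqrt{\mathbb E(b_j+uY)^{-2}}}\le\omega_j\Big(1+\frac{u\bar y_j}{b_j}\Big).
\]
By \eqref{moments} and \eqref{next}, the logarithm of the last factor is $\log(\ell(z_j)/b(z_j))+o(u)$. The function $\log(\ell/b)$ is nonnegative and has Lipschitz constant $\cO(u)$. So for $j+1\le K\tau_*$, comparison with an integral and condition (ii) give
\[
\omega_{j+1}\le\omega_0\exp\big(K\Gamma(y_*)+o(\Lambda)\big)\le e^{-\alpha\Lambda/2}.
\]
Thus \eqref{hyp} holds at $j+1$, and the induction is complete.

Finally, \eqref{moments} with $e_j=o(1)$ gives $\delta_j=(1+o(1))\,hu\,z_j$ and $\|G_j\|=(1+o(1))\,(2h^2/\sigma)\,\ell(z_j)^2$. Substituting the value of $h$ yields \eqref{slow}. \qed

\end{document}
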